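# Learning to Stabilize from One Bounded Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown linear plant, possibly unstable and partially observed, is run for $T$ steps by an unknown operator, and its inputs and outputs stay bounded. We show that this single log is enough to compute a stabilizing controller in polynomial time. The operator may be nonlinear, time-varying or randomized. It need not excite the plant, which may therefore be impossible to identify. Up to one factor of $\log T$, the log length that is necessary and sufficient is of order $\kappa(d+\log(1/\delta))$. Here $d$ is the number of inputs and outputs, $\delta$ is the failure probability, and $\kappa$ is the power of the log, scaled by the squared size of the plant's whitening filter. The bound has no further dependence on the state dimension, controllability or stability margins. The learned controller also matches the operator's realized cost for every quadratic cost at once, within a factor $1+\tilde O(\sqrt{\kappa d/T})$. This rate is also optimal up to logarithms.

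## 1 Introduction

In learning-based control, guarantees for an unstable plant usually assume that a stabilizing controller is known [1]. What is often available instead is a log: a person or a piece of legacy software ran the plant for a while, and it did not blow up. *Is one such log enough to learn a stabilizing controller, and how long must it be?*

Two scalar examples show why the usual methods fail.

1. The plant is $y_{t+1}=2y_t+u_t+e_{t+1}$ and the operator plays $u_t=-2y_t$. The output is white noise, which every plant $y_{t+1}=2by_t+bu_t+e_{t+1}$ explains equally well. Minimum-norm least squares picks $b\approx0$. The optimal controller for that model does almost nothing, and the true plant diverges.
2. The plant is $y_t=e_t$ and the operator plays $u_t=u_{t-1}+T^{-1/2}y_t$. The log has mean square $O(1)$, and the operator can be cloned exactly. The clone is an integrator, so its variance grows without bound.

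Existing theory leaves such logs out. Methods for learning to stabilize run their own experiments, with probing inputs or resets [2–5]. Closed-loop identification assumes persistent excitation [6]. Stability guarantees for imitation assume a stable expert of a prescribed form [7]. Data informativity tests whether a given dataset suffices, but does not say when a log will pass the test [8]. To our knowledge, the question was open for partially observed plants even with one input and one output. Appendix B gives a fuller comparison.

We answer it with nearly matching upper and lower bounds. The noise pushes the plant at every step, so a bounded log must contain a response to the noise that does not diverge. We extract this response without identifying either the plant or the operator. A small amount of damping then turns it into a controller that works forever.

The result has two consequences. First, excitation can be replaced by a condition that is visible in the log: its total energy must grow slightly more slowly than that of a random walk. Second, no cost function is needed. A single linear controller does nearly as well as the operator did under every quadratic cost.

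## 2 Background

The plant has outputs $y_t\in\mathbb R^m$ and inputs $u_t\in\mathbb R^{d-m}$. Write $z_t=(y_t,u_t)\in\mathbb R^d$, with $z_t=0$ for $t\le0$. The plant obeys

$$
y_t=\sum_{k\ge1}P_kz_{t-k}+W^{1/2}e_t,\qquad t\ge1, \tag{1}
$$

where the $e_t$ are i.i.d. $N(0,I_m)$. The matrices $P_k$ and $W\succ0$ are unknown.

This includes the linear quadratic Gaussian (LQG) model $x_{t+1}=Ax_t+Bu_t+\text{noise}$, $y_t=Cx_t+\text{noise}$. Suppose its Kalman filter has a stabilizing steady state with gain $L$, and $x_1$ is a centered Gaussian with the steady-state error covariance. Then (1) holds under any causal output feedback, with $P_k=C(A-LC)^{k-1}[L\;\,B]$. The matrix $A$ may be unstable.

The *operator* chooses $u_t$ as an arbitrary measurable function of $y_1,\dots,y_t$ and an independent random seed. It may know the plant. The learner sees only the log $z_1,\dots,z_T$. We call the log *$J$-bounded* if

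$$
\hat\Sigma:=\frac1T\sum_{t=1}^Tz_tz_t^\top\preceq JI .
$$

**Notation.** Matrix norms are spectral norms. A *filter* is a matrix power series $F(\zeta)=\sum_{k\ge0}F_k\zeta^k$, which acts on signals by $(Fa)_t=\sum_kF_ka_{t-k}$. It is *strictly causal* if $F_0=0$. We set

$$
|F|_1=\sum_k\|F_k\|,\qquad |F|_*=\sum_k(k+1)\|F_k\|.
$$

The plant's *whitening filter* $G$ has $G_0=W^{-1/2}[I\;\,0]$ and $G_k=-W^{-1/2}P_k$, so (1) reads $Gz=e$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants only. For a matrix, $O(x)$ means that its norm is $O(x)$.

**Controllers.** A controller is a real $d\times m$ matrix polynomial $\Phi=[\Phi^y;\Phi^u]$ with $\Phi^y_0$ invertible. It runs as

$$
\nu_t=(\Phi_0^y)^{-1}\Big(y_t-\sum_{k\ge1}\Phi_k^y\nu_{t-k}\Big),\qquad u_t=\sum_{k\ge0}\Phi^u_k\nu_{t-k}.
$$

Every causal, finite-dimensional, linear time-invariant controller has this form. In closed loop, $z=\Phi\nu$ and $G\Phi\nu=e$.

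We say that $\Phi$ is *stabilizing* if $\det G(\zeta)\Phi(\zeta)\ne0$ for all $|\zeta|\le1$. For the LQG model this is internal stability, because noiseless modes $\mu^t$ with $|\mu|\ge1$ correspond exactly to null vectors of $G(1/\mu)\Phi(1/\mu)$. A stabilizing controller gives $z=He$ with $H=\Phi(G\Phi)^{-1}$, and $\mathbb E z_tz_t^\top$ increases to

$$
\Sigma(\Phi):=\sum_kH_kH_k^\top .
$$

**Assumption 1.** The learner knows a number $\Gamma$ with $|G|_*\le\Gamma$.

In the LQG model $|G|_*$ is finite because $A-LC$ is stable. Rescaling $z$ changes $\Gamma$ and $J$ but preserves

$$
\kappa:=\Gamma^2J .
$$

We assume $\kappa\ge1$, increasing $\Gamma$ if necessary. We assume neither that the operator is stabilizing nor that the plant can be stabilized.

## 3 Why a Bounded Log Determines a Stabilizing Controller

We first state the result informally. The algorithm, the formal statement and the proofs are in Appendix C.

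**Theorem 1 (Informal).** *Under Assumption 1, let $T\gtrsim\kappa(d\log T+\log(1/\delta))$. A polynomial-time algorithm has the following property for every operator. Except with probability $\delta$, if the log is $J$-bounded, the algorithm returns a stabilizing controller with*

$$
\Sigma(\Phi)\preceq\big(1+\tilde O(\sqrt{\kappa d/T})\big)\hat\Sigma .
$$

### 3.1 Intuition from a Scalar Plant

Take $y_{t+1}=ay_t+bu_t+e_{t+1}$. Let $k$ be the regression coefficient of $u_t$ on $y_t$ in the log, and let $\hat\sigma^2$ be the mean square of $y$. Squaring the dynamics, averaging, and ignoring small terms gives

$$
\hat\sigma^2\ge(a+bk)^2\hat\sigma^2+1 .
$$

So $u=ky$ is stabilizing and has variance at most $\hat\sigma^2$, although neither $a$ nor $b$ has been learned. This is the covariance argument of [9].

Under partial observation one would apply it to a window of past signals, and two things go wrong. The noise enters only the newest entries of the window, so the inequality no longer gives a stability margin. The statistical error also grows with the length of the window. The next two subsections remove these obstacles.

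### 3.2 Consistent Filters

Call a filter $F$ *consistent* if $|F|_*\le\Gamma$ and its residual $f=Fz$ passes two kinds of correlation tests. It must be nearly uncorrelated with each lag of $z$, and with each narrow frequency band of the past of $z$. The true filter passes these tests. So may filters very far from it.

Let $\Psi_k=\frac1T\sum_tz_tf_{t-k}^\top$ be the empirical response of the log to the residual, and let $\Psi(\zeta)=\sum_{k\ge0}\Psi_k\zeta^k$.

**Proposition 1 (Informal).** *Every consistent filter with leading coefficient $G_0$ satisfies, for $\zeta$ not too close to the unit circle,*

$$
\|G(\zeta)\Psi(\zeta)-I\|=\tilde O\left(\sqrt{\frac{\kappa d}{T}}+\sqrt{\frac{d}{T(1-|\zeta|)}}\right).
$$

**Proof Sketch.** On a narrow-band signal, a filter with bounded $|\cdot|_*$ acts like a constant matrix, up to a bounded remainder. Each band therefore contributes $O(d)$ regressors, however long the plant's memory is. The tests then force $f$ and $e$ to look like the same white noise in every band. The product $G\Psi$ is essentially their cross-correlation.

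### 3.3 Damping

The bound in Proposition 1 deteriorates near the unit circle, where slow modes like the integrator of Section 1 can hide. We therefore deploy $\Phi(\zeta)=\Psi(\gamma\zeta)$ with $\gamma$ slightly below one.

**Proposition 2 (Informal).** *For $1-\gamma\approx\sqrt{d/(\kappa T)}$, the controller $\Phi$ is stabilizing and satisfies the covariance bound of Theorem 1.*

**Proof Sketch.** On the closed unit disk, $G\Phi$ is within about $(\kappa d/T)^{1/4}$ of the identity, which gives stability. Used directly, this estimate gives only a $T^{-1/4}$ rate for the covariance. However, damping also removes energy at long lags, which is where the errors are largest. Charging the errors to the removed energy gives the rate $T^{-1/2}$.

### 3.4 Summary: Neither Excitation nor a Cost Function Is Needed

Theorem 1 has two immediate corollaries.

**Corollary 1.** *Whenever the conclusion of Theorem 1 holds, for every $Q\succeq0$ the long-run average of $\mathbb E\,z_t^\top Qz_t$ under $\Phi$ is at most $1+\tilde O(\sqrt{\kappa d/T})$ times the average of $z_t^\top Qz_t$ in the log.*

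The bound $J$ can be read from the log, by a union bound over $\kappa\in\{1,2,4,\dots\}\cap[1,T]$. This gives the second corollary.

**Corollary 2.** *There is an absolute constant $c>0$ such that, except with probability $\delta$, a stabilizing controller is found whenever*

$$
\Big\|\sum_{t\le T}z_tz_t^\top\Big\|\vee\frac{T}{\Gamma^2}\le\frac{c\,T^2}{\Gamma^2\,(d\log T+\log(1/\delta))}.
$$

For comparison, an uncontrolled random walk has total energy of order $T^2$.

## 4 Why Shorter Logs Do Not Suffice

A learner is any possibly randomized map from logs to controllers. Say that it *fails* if the log is $J$-bounded and its controller is not stabilizing.

**Theorem 2.** *There are absolute constants $c_1,\kappa_0>0$ such that the following holds for all $d\ge2$, all $\Gamma,J$ with $\kappa\ge\kappa_0$, and every learner. In each case there are an operator and a plant satisfying Assumption 1, with $d$ inputs and outputs in total, for which the claim is true.*

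- *(a) For any $T$, the learner fails with probability at least $\frac12\exp(-2\pi^2T/\kappa)$.*
- *(b) If $d\ge4$ and $d\le T\le c_1\kappa d$, the learner fails with probability at least $1/4$.*
- *(c) If $T\ge\kappa d$, then with probability at least $c_1$ the log is $J$-bounded and no stabilizing controller satisfies $\Sigma(\Phi)\preceq(1+c_1\sqrt{\kappa d/T})\hat\Sigma$.*

Parts (a) and (b) show that a log of length $\Omega(\kappa(d+\log(1/\delta)))$ is necessary for $\delta<1/4$. Their plants are fully observed and controllable, and their operators keep the variance bounded forever. Partial observation therefore costs at most a logarithmic factor. Part (c) has a different cause: the operator's realized cost can be too lucky for any controller to match.

**Proof Sketch.** To stabilize a bank of integrators, a controller must get the sign of the determinant of the input matrix right. In (b), the operator holds each input for about $\kappa$ steps. Until order $\kappa d$ steps have passed, its inputs span a proper subspace. A reflection that fixes this subspace flips the sign without changing the likelihood. Appendix D has the full proofs.

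## 5 Concluding Remarks

A bounded log of length about $\kappa d$ determines a stabilizing controller, whoever produced it, and in the worst case a much shorter log does not. Online methods that assume a known stabilizing controller can therefore start from an operating record. It remains open whether the factor $\log T$ is needed, and how quickly one can learn to improve on the operator when the log covers a better controller.

## A Limitations

The operator may use only the logged outputs and its own randomness. An operator with an unlogged sensor is not covered. The innovations are Gaussian and nondegenerate, and the learner needs the bound $\Gamma$, which is large when the Kalman filter forgets slowly.

The bounds are optimal in the worst case over plants satisfying Assumption 1, not for each plant separately. The lower bounds concern linear time-invariant controllers, so they do not apply to a controller that keeps learning after deployment. The algorithm runs in polynomial time, but its convex programs are large.

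## B Related Work

**Learning to stabilize.** Most results assume that the state is observed and that the learner chooses the inputs [2–4]. Without resets, the cost of the experiment can be exponential in the dimension [3]. For partial observation, the closest result is [5]. It uses repeated rollouts with Gaussian inputs, and assumes no process noise, no poles on the unit circle, and a small-gain condition. Liu [10] dispenses with a common stabilizing controller on a fixed parameter family, through online interaction. These methods need no bounded log. Ours needs one, but requires no interaction.

**Learning from closed-loop data.** Lale et al. [6] estimate the predictor form (1) under persistent excitation. Lee et al. [11] prove local lower bounds for offline LQG with a linear exploration policy. The informativity literature showed that stabilization can require less data than identification [8]. We add a condition under which a noisy, unexcited log from an arbitrary operator is sufficient, with nearly optimal length. This is the case that excitation hypotheses exclude. We are not aware of it having been posed as a formal conjecture.

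**Imitation and offline reinforcement learning.** Guarantees such as [7] rest on the expert's stability, which a finite log does not establish. Pessimistic offline methods avoid global identification [12], but they bound a finite-horizon or discounted return with bounded rewards. Such a bound does not imply stability.

**Techniques.** Extracting a stabilizing state feedback from a covariance matrix is the argument of [9]. Our feasibility program is modeled on the Dantzig selector [13] and on residual tests for model validation [14]. Realizing a controller from an approximate closed-loop response is standard in system level synthesis [15]. Exponential weighting for a stability margin goes back to [16], and the determinant obstruction is classical in integral control [17]. The new steps are the frequency localization in Lemma 2, the energy argument in Proposition 4, and the construction in Theorem 2(b).

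## C Technical Details of Section 3

### C.1 Definitions

Replace $z$ by $z/\sqrt J$ and $G$ by $\sqrt JG$. This does not change how any controller acts, so we take $J=1$ and $\Gamma=\sqrt\kappa\ge1$. For $T\ge2$ and an absolute constant $C_0\ge1$, set

$$
\eta=C_0\sqrt{\frac{d\log T+\log(1/\delta)}T},\qquad \varepsilon=\eta\Gamma,\qquad \alpha=\frac\eta\Gamma,\qquad \gamma=1-\alpha .
$$

We assume that $\varepsilon$ is below a small absolute constant, and repeatedly use

$$
\alpha\le\eta\le\varepsilon,\qquad \eta^2/\alpha=\varepsilon,\qquad 1/\alpha=\kappa/\varepsilon\le\varepsilon T. \tag{2}
$$

For square-summable vector signals indexed by $\mathbb Z$, define

$$
\langle a,b\rangle=\frac1T\sum_{t\in\mathbb Z}a_tb_t^*,\qquad \|a\|=\|\langle a,a\rangle\|^{1/2}.
$$

Thus $\|a\|$ is the operator norm of the matrix with columns $a_t/\sqrt T$. In particular, $\|\langle a,b\rangle\|\le\|a\|\|b\|$ and $\|Fa\|\le|F|_1\|a\|$. The delay $(Sa)_t=a_{t-1}$ preserves $\langle\cdot,\cdot\rangle$.

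Set $z_t=0$ and $e_t=0$ outside $[1,T]$. Taper the end of the log by

$$
w_t=\min\{1,\alpha(T+1-t)_+\},\qquad \tilde z_t=w_tz_t .
$$

Then $\langle\tilde z,\tilde z\rangle\preceq\hat\Sigma$. For $|\zeta|\le\gamma$, define the narrow-band filter

$$
R_\zeta=\sum_{k\ge1}\bar\zeta^kS^k,\qquad\text{so that}\qquad \langle a,R_\zeta b\rangle=\sum_{k\ge1}\zeta^k\langle a,S^kb\rangle .
$$

Fix an $\alpha^2$-net $\mathcal Z$ of the disk $\{|\zeta|\le\gamma\}$, contained in that disk, with at most $9T^4$ points.

**Definition 1 (Consistency).** The *probes* are the signals $S^j\tilde z$ for $j\ge1$, and the $2d$-dimensional signals $(\operatorname{Re}R_\zeta\tilde z,\operatorname{Im}R_\zeta\tilde z)$ for $\zeta\in\mathcal Z$. For a real signal $a$, let

$$
\operatorname{cor}(a)=\sup_{\text{probes }p}\big\|\langle a,p\rangle(\langle p,p\rangle+I)^{-1/2}\big\|.
$$

A real $m\times d$ filter $F$ is *consistent* if $|F|_*\le\Gamma$ and $\operatorname{cor}(F\tilde z)\le2\eta$.

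The function $\operatorname{cor}$ is a seminorm. It satisfies $\operatorname{cor}(a)\le\|a\|$, and $\operatorname{cor}(Ma)\le\|M\|\operatorname{cor}(a)$ for any matrix $M$.

**Algorithm.**

1. Set $U=2I_m$ and repeat the following $\lceil2+\log_2\kappa\rceil$ times. Find a consistent filter $F$ of degree at most $T$ with $F_0=[U^{-1/2}\;\,0]$. Put $f=F\tilde z$ and update $U\leftarrow U^{1/2}\big(\langle f,f\rangle+\tfrac14I\big)U^{1/2}$.
2. With the last residual $f$, set $\Psi_k=\langle\tilde z,S^kf\rangle$ and $\Psi(\zeta)=\sum_{k\ge0}\Psi_k\zeta^k$. This is a polynomial of degree below $T$.
3. Return $\Phi(\zeta)=\Psi(\gamma\zeta)$.

If a program is infeasible or $\Phi_0^y$ is singular, return any controller. The repetition in step 1 serves only to find the scale of the unknown $W$.

### C.2 Formal Statement of the Main Theorem

**Theorem 3.** *There are absolute constants $C_0,C_1,c_0>0$ with the following property. Let $T\ge2$ and $\delta\in(0,1)$, and suppose that*

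$$
\varepsilon=C_0\sqrt{\kappa\,(d\log T+\log(1/\delta))/T}\le c_0 .
$$

*For every plant satisfying Assumption 1 and every operator, the following holds outside an event of probability $\delta$. If $\hat\Sigma\preceq JI$, the algorithm returns a stabilizing controller with*

$$
\Sigma(\Phi)\preceq\big(1+C_1\varepsilon\log(1/\varepsilon)\big)\hat\Sigma .
$$

### C.3 Consistent Filters

Write $\tilde e=G\tilde z$. The first lemma is the only probabilistic step.

**Lemma 1.** *For $C_0$ large enough, the following holds outside an event of probability $\delta$. If $\hat\Sigma\preceq I$, then $G$ and its truncation $G^{\le T}$ to degree $T$ are consistent, and $\langle\tilde e,\tilde e\rangle=I+O(\varepsilon)$.*

*Proof.* We use [18, Theorem 1]. Let $p_t$ be predictable, let $n_t$ be adapted and conditionally 1-sub-Gaussian, and put $V=TI+\sum_{t=1}^Tp_tp_t^\top$. That theorem states that, with probability at least $1-\delta'$,

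$$
\Big\|V^{-1/2}\sum_{t=1}^Tn_tp_t\Big\|^2\le\log\det(V/T)+2\log(1/\delta').
$$

Every probe is predictable for the filtration generated by the operator's seed and the $e_t$. Apply the bound with $n_t=w_tv^\top e_t$, where $v$ ranges over a $\frac12$-net of the unit sphere with at most $5^m$ points. Lag probes with $j\ge T$ are orthogonal to the signal $we=(w_te_t)_t$, so at most $10T^4$ probes matter. Take $\delta'=\delta/(20\cdot5^mT^4)$.

If $\hat\Sigma\preceq I$, every probe has $\|p\|\le2/\alpha\le2T$. Hence $\log\det(V/T)\le2d\log(1+4T^2)$. Since $\langle p,p\rangle+I\succeq V/T$, we obtain $\operatorname{cor}(we)\le\eta$, outside an event of probability $\delta/2$.

By (2), $w_t=1$ for the first $n_0\ge(1-\varepsilon)T$ steps. Gaussian covariance concentration [19, Theorem 4.6.1] gives $\|\sum_{t\le n}e_te_t^\top-nI\|\le\eta T$ for both $n=n_0$ and $n=T$, outside another event of probability $\delta/2$. The matrix $T\langle we,we\rangle$ lies between these two sums, so $\langle we,we\rangle=I+O(\varepsilon)$.

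Finally, for every $t\in\mathbb Z$,

$$
\tilde e_t-w_te_t=\sum_kG_k(w_{t-k}-w_t)z_{t-k},\qquad |w_{t-k}-w_t|\le\alpha k .
$$

So $\|\tilde e-we\|\le\alpha\Gamma=\eta$. The same holds with $G^{\le T}$ in place of $G$, because $G^{\le T}z=e$ on $[1,T]$. All the claims follow. ∎

From now on we assume $\hat\Sigma\preceq I$ and the conclusions of Lemma 1. In particular, $\|\tilde z\|\le1$. The next lemma extends the tests from the probes to all filtered versions of the log.

**Lemma 2.** *Let $\operatorname{cor}(a)\le4\eta$.*

- *(a) If $K$ is strictly causal, then $\|\langle a,K\tilde z\rangle\|\lesssim\eta|K|_1$.*
- *(b) If $|F|_*\le2\Gamma$ and $|\zeta|\le\gamma$, then $\|\langle a,R_\zeta F\tilde z\rangle\|\lesssim\eta\|R_\zeta F\tilde z\|+\varepsilon$.*

*Proof.* The lag probes give $\|\langle a,S^j\tilde z\rangle\|\le4\sqrt2\,\eta$ for all $j\ge1$. This proves (a).

For (b), write $\bar\zeta=r\omega$ with $r=|\zeta|$ and $|\omega|=1$. The filter

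$$
(1-\omega S)R_\zeta=r\omega S-(1-r)\sum_{k\ge2}r^{k-1}(\omega S)^k
$$

is strictly causal and has $|\cdot|_1\le2$. Since $1-(\omega S)^j=\sum_{i<j}(\omega S)^i(1-\omega S)$, the filter $(S^j-\bar\omega^j)R_\zeta$ is strictly causal and has $|\cdot|_1\le2j$.

Choose $\zeta'\in\mathcal Z$ within $\alpha^2$ of $\zeta$. Then $|R_\zeta-R_{\zeta'}|_1\le\alpha^2\sum_kk\gamma^{k-1}=1$. Summing over the coefficients of $F$ gives

$$
R_\zeta F\tilde z=F(\bar\omega)R_{\zeta'}\tilde z+K\tilde z,
$$

where $K$ is strictly causal and $|K|_1\le3|F|_*\le6\Gamma$.

The first term equals $Mp$, where $p$ is the probe at $\zeta'$ and $M=F(\bar\omega)[I\;\,\mathrm iI]$. Here $\|M\|\lesssim\Gamma$ and $\|Mp\|\le\|R_\zeta F\tilde z\|+6\Gamma$. Therefore

$$
\|\langle a,Mp\rangle\|\le4\eta\big\|(\langle p,p\rangle+I)^{1/2}M^*\big\|\le4\eta(\|Mp\|+\|M\|)\lesssim\eta\|R_\zeta F\tilde z\|+\varepsilon .
$$

The second term contributes $O(\varepsilon)$ by (a). ∎

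**Lemma 3.**

- *(a) Suppose $F/2$ is consistent and $F_0=MG_0$ with $\|M\|\le1$. Then $f=F\tilde z$ satisfies $\langle\tilde e,f\rangle=M^\top+O(\varepsilon)$ and $\langle f,f\rangle=MM^\top+O(\varepsilon)$.*
- *(b) Every program in step 1 is feasible. The last filter has $F_0=MG_0$ with $\|M^{-1}\|\le2$.*

*Proof.* (a) We have $f=M\tilde e+K\tilde z$, where $K=F-MG$ is strictly causal and $|K|_1\le3\Gamma$. Lemma 2(a), applied to $\tilde e$ and to $f$, gives

$$
\langle\tilde e,f\rangle=\langle\tilde e,\tilde e\rangle M^\top+O(\varepsilon),\qquad \langle f,f\rangle=\langle f,\tilde e\rangle M^\top+O(\varepsilon).
$$

Now use $\langle\tilde e,\tilde e\rangle=I+O(\varepsilon)$.

(b) The output part of $\tilde z$ is $\tilde y=W^{1/2}\big(\tilde e-(G-G_0)\tilde z\big)$. By Lemma 2(a), $\langle\tilde y,\tilde e\rangle=W^{1/2}(I+O(\varepsilon))$. Since $\|\tilde y\|\le1$ and $\|\tilde e\|\le1+O(\varepsilon)$, it follows that $W\preceq2I$. So $W\preceq U$ at the start.

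Whenever $W\preceq U$, the matrix $M=U^{-1/2}W^{1/2}$ is a contraction, and $MG^{\le T}$ is feasible. By (a), any feasible filter has $\|\langle f,f\rangle-U^{-1/2}WU^{-1/2}\|\le\frac14$. The updated matrix $U'$ therefore satisfies

$$
W\preceq U'\preceq W+U/2 .
$$

Also $W\succeq I/\kappa$, because $\|G_0\|\le\Gamma$. The matrix used in the last round thus satisfies $U\preceq2W+I/\kappa\preceq3W$, so $\|M^{-1}\|\le\sqrt3$. ∎

Replacing the last filter $F$ by $M^{-1}F$ multiplies $\Phi$ on the right by a constant invertible matrix. This affects neither stability nor $H$. For the analysis we may therefore assume that

$$
F/2\text{ is consistent},\qquad F_0=G_0,\qquad \langle\tilde e,f\rangle=I+O(\varepsilon),\qquad \langle f,f\rangle=I+O(\varepsilon). \tag{3}
$$

The following is the formal version of Proposition 1.

**Proposition 3.** *For $|\zeta|=r\le\gamma$, we have $\|\Psi(\zeta)\|\lesssim(1-r)^{-1/2}$ and*

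$$
\|\langle f,R_\zeta f\rangle\|+\|G(\zeta)\Psi(\zeta)-I\|\lesssim\varepsilon+\frac\eta{\sqrt{1-r}} .
$$

*Proof.* Let $X=\|R_\zeta f\|$. The identity $R_\zeta f=\bar\zeta S(f+R_\zeta f)$ gives

$$
(1-r^2)\langle R_\zeta f,R_\zeta f\rangle=r^2\big(\langle f,f\rangle+\langle f,R_\zeta f\rangle+\langle R_\zeta f,f\rangle\big).
$$

By (3) and Lemma 2(b), $(1-r)X^2\lesssim1+\eta X$. Since $\eta^2/(1-r)\le\varepsilon$, this forces $X\lesssim(1-r)^{-1/2}$. As $\Psi(\zeta)=\langle\tilde z,f+R_\zeta f\rangle$, the bound on $\Psi$ follows. Lemma 2(b) now also gives

$$
\|\langle f,R_\zeta f\rangle\|+\|\langle\tilde e,R_\zeta f\rangle\|\lesssim\varepsilon+\frac\eta{\sqrt{1-r}} . \tag{4}
$$

Extend $\Psi_k=\langle\tilde z,S^kf\rangle$ to negative $k$. For $i\ge1$, Lemma 2(a) gives $\Psi_{-i}=\langle S^i\tilde z,f\rangle=O(\eta)$. For $k\ge0$,

$$
\langle\tilde e,S^kf\rangle=\sum_{j\le k}G_j\Psi_{k-j}+\sum_{j>k}G_j\Psi_{k-j}.
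$$

The first sum is the $k$th coefficient of $G\Psi$. The norms of the second sums, added over all $k\ge0$, total at most $O(\eta)\sum_jj\|G_j\|=O(\varepsilon)$. Hence

$$
G(\zeta)\Psi(\zeta)=\langle\tilde e,f\rangle+\langle\tilde e,R_\zeta f\rangle+O(\varepsilon),
$$

and (3) and (4) finish the proof. ∎

### C.4 Damping

The following is the formal version of Proposition 2.

**Proposition 4.** *The polynomial $\Phi$ is a stabilizing controller, and*

$$
\big(1-O(\varepsilon\log(1/\varepsilon))\big)\Sigma(\Phi)\preceq\hat\Sigma .
$$

*Proof.* **Stability.** Define

$$
\Delta(\zeta)=G(\zeta)\Phi(\zeta)-I,\qquad N(\zeta)=\tfrac12(\langle f,f\rangle-I)+\sum_{k\ge1}\zeta^k\langle f,S^kf\rangle .
$$

For $|\zeta|\le1$, we have $\|G(\zeta)-G(\gamma\zeta)\|\le\alpha\Gamma=\eta$. Proposition 3 at the point $\gamma\zeta$, together with (3), gives

$$
\|\Delta(\zeta)\|+\|N(\gamma\zeta)\|\lesssim\varepsilon+\frac\eta{\sqrt{1-\gamma|\zeta|}},\qquad|\zeta|\le1. \tag{5}
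$$

By (2), the right side is at most $2\sqrt\varepsilon$. For small $c_0$, we get $\|\Delta\|\le\frac12$ on the closed disk. At $\zeta=0$ this shows that $W^{-1/2}\Phi_0^y$ is invertible. So $\Phi$ is a controller, and it is stabilizing.

**An energy inequality.** For real row-vector power series, write $(g,h)=\sum_kg_kh_k^\top$ and $\|g\|_2^2=(g,g)$. For any series, write $g^{[r]}(\zeta)=g(r\zeta)$.

Fix $v\in\mathbb R^d$ and put $g=v^\top\Phi(I+\Delta)^{-1}$. Then $\|g\|_2^2=v^\top\Sigma(\Phi)v<\infty$ and $v^\top\Phi=g+g\Delta$. Consider the scalar signals

$$
s=v^\top\tilde z,\qquad q=\sum_{k\ge0}\gamma^kg_kS^kf .
$$

By the definitions of $\Phi$ and $N$,

$$
\langle s,q\rangle=(v^\top\Phi,g)=\|g\|_2^2+(g\Delta,g),
$$

$$
\langle q,q\rangle=\|g^{[\gamma]}\|_2^2+2\sum_{j\le k}\gamma^{j+k}g_jN_{k-j}g_k^\top=\|g^{[\gamma]}\|_2^2+2\big(g^{[\gamma^2]}N^{[\gamma]},g\big).
$$

Let $h=g\Delta-g^{[\gamma^2]}N^{[\gamma]}$. Since $v^\top\hat\Sigma v\ge\langle s,s\rangle\ge2\langle s,q\rangle-\langle q,q\rangle$, we obtain

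$$
v^\top\hat\Sigma v\ge\|g\|_2^2+\sum_{k\ge0}\Big[(1-\gamma^{2k})\|g_k\|^2+2h_kg_k^\top\Big]. \tag{6}
$$

The first term in the bracket is the energy removed by damping. The second is the error.

**Bounding the error.** By (5) and Parseval's identity on the circle of radius $r\le1$,

$$
\|h^{[r]}\|_2\lesssim\Big(\varepsilon+\frac\eta{\sqrt{1-\gamma r}}\Big)\|g\|_2 .
$$

For real $n\ge\kappa$, take $r=1-1/(2n)$, so that $r^k\ge\frac12$ for $k\le n$. Separately, take $r=1$. Using $\varepsilon^2=\eta^2\kappa$ and (2), these two choices give

$$
\sum_{k\le n}\|h_k\|^2\lesssim\eta^2n\|g\|_2^2\quad(n\ge\kappa),\qquad \|h\|_2^2\lesssim\varepsilon\|g\|_2^2 . \tag{7}
$$

By Cauchy–Schwarz and (7) with $n=\kappa$, the brackets in (6) with $k\le\kappa$ sum to at least $-O(\varepsilon)\|g\|_2^2$.

For $k>\kappa$, completing the square shows that the bracket is at least

$$
-\frac{\|h_k\|^2}{1-\gamma^{2k}}\ge-\frac{2\|h_k\|^2}{\min\{1,\alpha k\}} .
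$$

Cover $(\kappa,1/\alpha]$ by the blocks $(n,2n]$ with $n=2^i\kappa<1/\alpha$. By (2) there are at most $1+\log_2(1/\varepsilon)$ of them. By (7), each contributes at least $-O(\eta^2/\alpha)\|g\|_2^2=-O(\varepsilon)\|g\|_2^2$. The terms with $k>1/\alpha$ contribute at least $-2\|h\|_2^2=-O(\varepsilon)\|g\|_2^2$.

Substituting into (6) gives $v^\top\hat\Sigma v\ge\big(1-O(\varepsilon\log(1/\varepsilon))\big)v^\top\Sigma(\Phi)v$ for every $v$. ∎

### C.5 Proof of Theorem 3

Fix $C_0$ as in Lemma 1, and then take $c_0$ small enough. Outside the exceptional event of that lemma, suppose the log is bounded. Lemma 3 shows that step 1 succeeds, and Proposition 4 gives stability and the covariance bound. ∎

**Running time.** Each program in step 1 is a semidefinite feasibility problem of size polynomial in $T$ and $d$. The lag probes with $j\ge2T$ impose no constraint on filters of degree at most $T$. The infinite sums in the Gram matrices of the other probes have geometric tails, so they have closed forms. Relaxing both consistency bounds by a factor of two changes only absolute constants in the proof, so approximate solutions suffice.

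## D Proof of Theorem 2

By rescaling, take $\Gamma=4$ and $J=\kappa/16$. Every plant below has $W=I$ and $|G|_*\le1+2\sqrt2<4$. To reach dimension $d$, add inputs that have no effect and that the operator leaves at zero. Below, $\Phi^u$ denotes the rows of $\Phi$ for the effective inputs.

**Lemma 4.** *Let $y_{t+1}=y_t+Bu_t+e_{t+1}$ with $B$ square. All plants of this form that a given controller stabilizes have the same nonzero sign of $\det B$.*

*Proof.* Here $G(\zeta)=[(1-\zeta)I\;\,-\zeta B]$. If $\Phi$ is stabilizing, the real continuous function $\det G(\zeta)\Phi(\zeta)$ has no zero on $[0,1]$. Its endpoint values $\det\Phi^y(0)$ and $\det B\cdot\det(-\Phi^u(1))$ therefore have the same sign. ∎

### D.1 Dependence on the Confidence

Take the two scalar plants $y_{t+1}=y_t+bu_t+e_{t+1}$ with $b=\pm1$. The operator plays $u_t=-b\,(y_t-\operatorname{clip}(y_t))$, where $\operatorname{clip}$ is the projection onto $[-\sqrt J,\sqrt J]$.

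Drive both plants with the same noise. Let $\mathcal E$ be the event that its partial sums stay in $[-\sqrt J,\sqrt J]$ up to time $T$. On $\mathcal E$ the inputs vanish, so the two logs coincide and are $J$-bounded. By Lemma 4, the learner then fails on at least one of the two plants.

To bound $\Pr(\mathcal E)$, embed the partial sums in a Brownian motion $\beta_t$ and put $\theta=\pi/(2\sqrt J)$. Stop the martingale $\cos(\theta\beta_t)\exp(\theta^2t/2)$ at time $T$ or when $|\beta_t|=\sqrt J$, whichever comes first. This gives $1\le\exp(\theta^2T/2)\Pr(\mathcal E)$, so

$$
\Pr(\mathcal E)\ge\exp(-2\pi^2T/\kappa).
$$

One of the two plants has failure probability at least half of this, which proves (a). ∎

### D.2 Dependence on the Dimension

Let $m=\lfloor d/2\rfloor\ge2$ and $\ell=\lceil T/(m-1)\rceil\le4T/m$. Draw $\Omega$ from Haar measure on the $m\times m$ orthogonal matrices, and take the plant

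$$
y_{t+1}=y_t+\Omega u_t/\ell+e_{t+1}.
$$

At each time $t_i=i\ell+1$, the operator draws $\xi_i\sim N(0,I_m)$ and holds the input

$$
u^{(i)}=\Omega^\top\big(\sqrt\ell\,\xi_i-y_{t_i}\big)
$$

for $\ell$ steps. The log contains $n\le m-1$ such inputs.

**The log hides the determinant.** Given $\Omega$, the density of $(y_1,\dots,y_T,u^{(0)},\dots,u^{(n-1)})$ is a constant times

$$
\exp\Big(-\tfrac12\|y_1\|^2-\tfrac12\sum_{t=1}^{T-1}\|y_{t+1}-y_t-\Omega u_t/\ell\|^2-\tfrac1{2\ell}\sum_i\|\Omega u^{(i)}+y_{t_i}\|^2\Big).
$$

It depends on $\Omega$ only through the vectors $\Omega u^{(i)}$. For any fixed log, some reflection $\Pi$ fixes all the $u^{(i)}$, because $n<m$. The map $\Omega\mapsto\Omega\Pi$ preserves Haar measure and this density, and it flips $\det\Omega$. So $\det\Omega$ is a fair sign independent of the log. By Lemma 4, the learner's controller is stabilizing with probability at most $1/2$.

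**The log is bounded.** For $0\le s\le\ell$,

$$
y_{t_i+s}=\Big(1-\frac s\ell\Big)y_{t_i}+\frac s\ell\sqrt\ell\,\xi_i+\sum_{j=1}^se_{t_i+j}.
$$

Taking $s=\ell$ shows that the $y_{t_i}$ are independent, with independent centered Gaussian entries of variance at most $2\ell$.

Fix $s<\ell$. The matrix with columns $z_{t_i+s}$ has norm at most a constant times the sum of the norms of three $m\times n$ matrices, one for each term above. Each has independent centered Gaussian entries of variance at most $2\ell$, so its expected squared norm is $O(\ell m)$ [19, Theorem 4.4.5]. Summing over $s$ gives

$$
\mathbb E\|\hat\Sigma\|\lesssim\ell^2m/T\lesssim T/d .
$$

For $T\le c_1\kappa d$ with $c_1$ small, this is at most $J/4$. By Markov's inequality, the log is $J$-bounded with probability at least $3/4$.

The learner thus fails with probability at least $1/4$ on average over $\Omega$, and hence for some fixed $\Omega$. This proves (b). ∎

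### D.3 Dependence on the Accuracy

Let $m=d-1$ and $\tau=J/C_2$, where $C_2\ge1$ is an absolute constant fixed below. Take $\kappa_0$ large enough that $\tau\ge2$. Note that $T\ge\kappa d\ge4m\tau$.

The plant is $y_{t+1}=ay_t+e_{t+1}$ with $a=\sqrt{1-1/\tau}$. Its input has no effect, and the operator leaves it at zero. Under every stabilizing controller, the output block of $\Sigma(\Phi)$ is $\tau I$.

The output block of $\hat\Sigma$ is distributed as $ZQZ^\top$. Here $Z$ is an $m\times T$ standard Gaussian matrix, and $Q$ is the symmetric matrix with

$$
Q_{st}=\frac\tau T\,a^{t-s}(1-a^{2s}),\qquad s\le t .
$$

We have $\operatorname{tr}Q\le\tau$. Summing rows gives $\|Q\|\le4\tau^2/T$, and so $\|Q\|_F^2\le4\tau^3/T$. The entries with $\tau\le s\le t\le s+\tau$ give the matching bound $\|Q\|_F^2\gtrsim\tau^3/T$.

Put $Y=ZQZ^\top-(\operatorname{tr}Q)I$ and $\sigma=\tau\sqrt{m\tau/T}\le\tau$. Direct computation gives $\mathbb EY=0$ and $\mathbb E\|Y\|_F^2=m(m+1)\|Q\|_F^2$. The Hanson–Wright inequality [19, Theorem 6.2.1] and a $\frac14$-net of the sphere show that, for every $x\ge0$, with probability at least $1-2\exp(-x)$,

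$$
\|Y\|\lesssim\sqrt{m+x}\,\|Q\|_F+(m+x)\|Q\| .
$$

Hence $\mathbb E\|Y\|^4\lesssim\sigma^4$.

Let $\lambda$ be a uniformly chosen eigenvalue of $Y$. Then $\mathbb E\lambda=0$, $\mathbb E\lambda^2\gtrsim\sigma^2$ and $\mathbb E\lambda^4\lesssim\sigma^4$. By Hölder's inequality, its negative part satisfies $\mathbb E\lambda_-=\frac12\mathbb E|\lambda|\gtrsim\sigma$. The Paley–Zygmund inequality then gives an absolute constant $c_2>0$ with

$$
\Pr\big(\lambda_{\min}(Y)\le-c_2\sigma\big)\ge c_2 .
$$

By Markov's inequality, we can fix $C_2$ so that $\|\hat\Sigma\|\le\tau+\|Y\|\le C_2\tau=J$, except with probability $c_2/2$.

With probability at least $c_2/2$, the log is therefore $J$-bounded and some unit output direction has empirical variance at most $\tau\big(1-c_2\sqrt{m\tau/T}\big)$. Every stabilizing controller has variance $\tau$ in that direction. Since $m\tau\gtrsim\kappa d$, this proves (c). ∎
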